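# Greedy Search for Minimal Discrete Causal Graphs of Bounded Width with Unobserved Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph with unobserved confounders restricts the observed distribution through conditional independences, further polynomial equalities, and inequalities. Scores have been proposed that aim to reflect all three. To our knowledge, however, no efficient search is known to use them correctly. We give a greedy search that does so in polynomial time when every c-component of the true graph, together with its parents, has at most $s$ nodes, for each fixed $s$. The distribution must be discrete, strictly positive and faithful in the ordinary conditional-independence sense. It is accessed only through compatibility tests on at most $s+1$ variables. The search returns a compatible graph that is *minimal*: no compatible causal graph has a strictly smaller model or strictly more equality constraints, where models are compared over all finite domains. If the true model lies inside the model of every compatible graph, the output is observationally equivalent to the true graph. The proof rests on an analogue of Meek's conjecture that holds within each Markov equivalence class and covers Verma and inequality constraints together.

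## 1 Introduction

Causal discovery looks for the most restrictive graph that can account for the data [15]. When all variables are observed, a graph restricts the data only through conditional independence. Unobserved confounders add Verma equalities [18, 23] and inequalities. For instance, the instrumental graph $Z\to X\to Y$, $X\leftrightarrow Y$ implies no independence, yet it requires [14]

$$\sum_y\max_z P(x,y\mid z)\le 1 .$$

One Markov equivalence class can therefore contain many different models.

Bellot, Zhang and Bareinboim [2] proposed to choose among these models with a score. They ask that it be *sound*, preferring a compatible graph to an incompatible one, and *parsimonious*, preferring the smaller of two comparable compatible models. They optimize it by hill climbing, and they point out that this search has no known guarantee even with an oracle score [2, App. C.1]. For fully observed graphs the guarantee comes from Chickering's proof of Meek's conjecture [5].

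Other work covers parts of the problem. FCI+ learns sparse graphs in polynomial time, but only up to Markov equivalence [7]. Greedy searches over maximal ancestral graphs (MAGs) have the same target [6, 12]. Searches that use Verma constraints [3, 22] leave out inequalities. Distributional equivalence has recently been characterized for linear non-Gaussian models [8]. Inflation [24] and the method of Sachs et al. [20] derive constraints for one given graph. The work closest to our question is that of Ansanelli, Wolfe and Spekkens [1]. They frame discovery as finding the lowest compatible elements in the order of model inclusion, and they determine this order for three observed nodes and partly for four.

This paper finds such an element in polynomial time for any number of nodes (Thm. 4). We assume a positive discrete distribution, ordinary faithfulness, and a fixed bound $s$ on the size of each c-component with its parents. No faithfulness to Verma or inequality constraints is needed for minimality. The algorithm has two finite tables built in, which depend only on $s$. When there are several incomparable minimal models, soundness and parsimony do not choose among them, and the algorithm returns one of them.

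Two structural results make this possible. Thm. 1 shows that dividing out conditional distributions, along the causal order of any Markov equivalent graph, again gives the model of an explicit graph, up to limits. Thm. 2 uses this to join any two comparable Markov equivalent graphs by a monotone chain of local replacements. Neither result requires knowing what the inequalities are. The construction is related to arc reversal [21] and to fixing [18]. Its analysis uses post-selection on rare events, an idea that goes back to the detection loophole in Bell experiments [16]. Carey et al. [4] study selection in graphs with latent variables.

### 1.1 Preliminaries

Let $V$ be a set of $n$ observed nodes with finite domains $\Omega_v$, and let $\Omega=\prod_v\Omega_v$. We write $x_B$ for the values on $B\subseteq V$ and $P_B$ for the margin on $B$. We write $B+v$ and $B-v$ for adding and removing a node.

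A *causal graph* $G$ is a directed acyclic graph on $V$ together with exogenous variables, each of which has a nonempty set of children in $V$ [9]. Every node has a private exogenous parent. Exogenous variables with the same children are merged, so there are finitely many graphs on $V$. In a structural causal model (SCM) for $G$, the exogenous variables are independent and otherwise arbitrary, and each node is a function of its observed and exogenous parents. Without qualification, "parent" means observed parent.

We attach two models to $G$, each taken over all finite domains.

- $\mathcal M(G)$ is the set of strictly positive distributions induced by SCMs for $G$.
- $\mathcal N(G)$ is the set of strictly positive distributions satisfying every polynomial identity that holds throughout $\mathcal M(G)$ on the same domain.

Thus $\mathcal N$ records the equality constraints and $\mathcal M$ records all constraints. The letter $\mathcal K$ stands for either. We say that $G$ *explains* $P$ if $P\in\mathcal M(G)$. Graphs with the same $\mathcal M$ are *observationally equivalent*.

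Separation means d-separation, and graphs with the same separations are *Markov equivalent*. A distribution is *Markov* to $G$ if it satisfies the corresponding independences, and *faithful* to $G$ if it satisfies no others. If $\mathcal M(G)\subseteq\mathcal M(H)$, then $\mathcal N(G)\subseteq\mathcal N(H)$. The latter inclusion implies that $G$ has every separation of $H$.

A *c-component* is a maximal set of nodes connected through shared exogenous parents. The *family* of a c-component $C$ is the set $Pa(C)$ consisting of $C$ and its parents. The *width* of $G$ is the size of its largest family. Without confounding, the width is the maximum in-degree plus one. Bounded width does not restrict out-degrees.

We write $G[A]$ for the induced subgraph on $A$ and $G^B$ for the *projection* onto $B$. In $G^B$, a node of $B$ or an exogenous variable points to $b\in B$ if it has a directed path to $b$ in $G$ whose interior avoids $B$. A set $A$ is *ancestral* if it contains the parents of its members. In that case $G^A=G[A]$.

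Given a total order $\prec$ on $V$, let $pre(v)$ be the set of nodes before $v$, and put

$$Q_W(P)=\prod_{v\in W}P(x_v\mid x_{pre(v)}).$$

If $\prec$ is a topological order of $H$, then $T(v)$ denotes the family of the c-component of $v$ in $H[pre(v)+v]$. Standard facts are collected in Appendix A, and the proofs are in Appendix B.

## 2 Local Moves in the Presence of Unobserved Confounders

Imposing one inequality can require changes throughout a graph. Consider two Markov equivalent graphs of width three:

- $H$ has the chain $C_k\to\dots\to C_1\to X\to Y$, and $Z$ is a parent of every other node.
- $G$ has the chain $X\to C_1\to\dots\to C_k$ and the edges $X\to Y$, $X\leftrightarrow Y$, and $Z$ is a parent of every other node except $Y$.

Only $G$ imposes the instrumental inequality, so $\mathcal M(G)\subsetneq\mathcal M(H)$. Replacing $Z\to Y$ by $X\leftrightarrow Y$ in $H$ destroys the independence of $C_1$ and $Y$ given $Z,X$. To reach $G$, the whole chain must be reversed as well. We therefore need an operation that rearranges the rest of a graph around a proposed local change.

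### 2.1 Cutting nodes out of a model

**Definition 1 (Fragment).** *A fragment $L$ on $W\subseteq V$ is defined like a causal graph on $V$, except that the nodes outside $W$, called inputs, have no observed or exogenous parents. Its SCMs induce kernels $Q(x_W\mid x_{V\setminus W})$, and $\mathcal M(L)$ and $\mathcal N(L)$ are defined from these as before.*

If $W$ is a union of c-components of $H$, the edges into $W$ form a fragment $H|_W$. Fragments on disjoint sets are combined by taking the union of their edges.

A kernel on $W$ is *adapted* to $\prec$ if, for every initial segment $B$ of $\prec$, its margin on $W\cap B$ depends only on $x_B$. A fragment is adapted if all its kernels are. A positive kernel $Q$ on $\Omega$ is a *limit* of kernels $Q_k$ on domains $\Omega^k\supseteq\Omega$ if $Q_k(x)\to Q(x)$ for all $x\in\Omega$.

The following procedure turns a set $I$ of nodes into inputs.

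**Algorithm 1** $\mathrm{Cut}(G,I,F,\prec)$

*Input:* a graph $G$, sets $I\subseteq F\subseteq V$, and an order $\prec$ on $F$.

Set $L=G$. For each $t\in I$, from last to first, perform the following round. Then return $L$.

1. Let $S=\{v\in F:v\prec t\}$, and let $A$ be the smallest ancestral set of $L$ containing $S+t$. Join two nodes of $A\setminus S$ when they lie in a common family of $L[A]$, and let $D$ be the connected component of $t$. *Mark* each c-component $C$ of $L[A]$ whose family $F_C$ meets $D$.
2. Set $B=S\cup D$. While $B\ne S+t$, choose $d\in B\setminus(S+t)$ that lies in exactly one maximal family of $L[A]^B$. Write that family as $\pi(d)+d$ with $d\notin\pi(d)$, and remove $d$ from $B$. If there is no such $d$, fail.
3. For each marked $C$, let $O_C$ be the set of nodes outside $A$ that share an exogenous parent with $C$. Detach the exogenous parents of $C$ from $O_C$. Give $O_C$, if nonempty, one new common exogenous parent. Add all edges from $F_C$ to $O_C$.
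4. Replace $L[A]$ by its projection onto $A\setminus D$. Put $t$ back as an input. Put each $d\in D-t$ back with parents $\pi(d)$ and only a private exogenous parent. Keep all edges into $V\setminus A$.

**Theorem 1.** *Let $G$ and $H$ be Markov equivalent, and let $\prec$ be a topological order of $H$. Let $I\subseteq F\subseteq V$ satisfy $T(t)\subseteq F$ for all $t\in I$, and put $W=V\setminus I$. Then $\mathrm{Cut}(G,I,F,\prec)$ returns, in polynomial time, an adapted fragment $L$ on $W$ such that, for $\mathcal K\in\{\mathcal M,\mathcal N\}$:*

1. *$Q_W(\mathcal K(G))\subseteq\mathcal K(L)$.*
2. *Every kernel in $\mathcal M(L)$ is a limit of kernels in $Q_W(\mathcal M(G))$.*
3. *$\mathcal K(L)\subseteq\mathcal K(L')$ for every fragment $L'$ on $W$ with $Q_W(\mathcal M(G))\subseteq\mathcal K(L')$.*

So $L$ is the least fragment containing these kernels. The order need not be topological for $G$, and $I$ may split c-components of $G$. The algorithm never sees $H$, and it uses the order only on $F$. When $F$ is small, all such orders can be tried.

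### 2.2 Monotone chains between causal graphs

**Theorem 2.** *Let $\mathcal K\in\{\mathcal M,\mathcal N\}$. Let $G$ and $H$ be Markov equivalent graphs of width at most $s$ with $\mathcal K(G)\subseteq\mathcal K(H)$. There are graphs $H=H_0,H_1,\dots,H_\ell=G$, with $\ell\le 2n$, such that*

$$\mathcal K(H_0)\supseteq\mathcal K(H_1)\supseteq\dots\supseteq\mathcal K(H_\ell).$$

*Each step takes a union $W$ of at most $s$ c-components of $H_j$ and replaces $H_j|_W$ by a fragment on $W$ whose parents lie in $Pa_{H_j}(W)$.*

Each step involves at most $s^2$ nodes. In particular, any two observationally equivalent graphs are connected by such replacements, all of which preserve the model. The theorem stays inside one Markov equivalence class, so it makes no claim about Meek's conjecture for MAGs [12].

A chain may take many steps before the model shrinks. Thm. 1 lets a search skip those steps.

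**Definition 2 (Splice).** *Let $H$ have width at most $s$. Choose $W\subseteq F\subseteq V$ with $|F|\le s^2$, an order $\prec$ on $F$, and a fragment $L$ on $W$ with parents in $F$. Suppose $\mathrm{Cut}(H,W,F,\prec)$ returns $R$. If $L\cup R$ is acyclic and Markov equivalent to $H$, it is a splice of $H$.*

For fixed $s$, a graph has $O(n^{s^2})$ splices. In the example above, take $W=\{X,Y\}$ and order $F$ as $Z\prec X\prec Y$. Step 2 of Alg. 1 reverses the chain, so $G$ is a single splice of $H$.

**Theorem 3.** *Let $\mathcal K\in\{\mathcal M,\mathcal N\}$. Let $G$ and $H$ be Markov equivalent graphs of width at most $s$ with $\mathcal K(G)\subsetneq\mathcal K(H)$. Then some splice $H'$ of $H$ satisfies*

$$\mathcal K(G)\subseteq\mathcal K(H')\subsetneq\mathcal K(H),\qquad \mathcal M(G)\cap\mathcal M(H)\subseteq\mathcal M(H').$$

Consequently, take any score that is parsimonious with respect to inclusion of $\mathcal M$. Hill climbing by splices cannot stop at an explanation that has a strictly smaller explanation in its Markov equivalence class.

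## 3 Properties of Greedy Search for Causal Discovery and Computation

To bound the number of moves, we use a score with few possible values. For a graph $J$ on at most $s$ nodes, let $a(J)$ count the graphs $J'$ on the same nodes with $\mathcal N(J')\subsetneq\mathcal N(J)$. Define $b(J)$ in the same way with $\mathcal M$. Put

$$\mathcal S(H)=\sum_F\Big(\mathbb 1\{P_F\notin\mathcal M(H^F)\},\ a(H^F),\ b(H^F)\Big),$$

where $F$ ranges over the maximal families of $H$. Scores are compared lexicographically, and lower is better. Markov equivalent graphs have the same maximal families (Lem. 1).

**Proposition 1.** *Let $\mathcal K\in\{\mathcal M,\mathcal N\}$, and let $F$ range over the maximal families of $H$.*

1. *A positive distribution $P$ that is Markov to $H$ lies in $\mathcal K(H)$ if and only if $P_F\in\mathcal K(H^F)$ for all $F$.*
2. *If $G$ is Markov equivalent to $H$, then $\mathcal K(G)\subseteq\mathcal K(H)$ if and only if $\mathcal K(G^F)\subseteq\mathcal K(H^F)$ for all $F$.*

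On a Markov equivalence class to which $P$ is Markov, $\mathcal S$ is therefore sound, parsimonious and score equivalent.

### 3.1 Computing a minimal explanation

The search needs an explanation to start from. A MAG becomes a causal graph when each bi-directed edge is read as an exogenous variable. This graph can have the right separations and still impose constraints that $P$ violates, so we repair it one c-component at a time.

Fix a graph $H_0$, a topological order, and a c-component $C$. For a fragment $L$ on $C$, let $L^\circ$ be the graph in which the inputs become independent roots. Call $L$ *admissible* if it is adapted, its parents lie in $Pa_{H_0}(C)$, and $L^\circ$ has every separation of $H_0$.

**Algorithm 2** Splice search

1. Use conditional independence tests to construct a MAG $H_0$ for $P$. Fix a topological order.
2. For each c-component $C$ of $H_0$, find by enumeration an admissible fragment $L_C$ with $Q_C(P)\in\mathcal M(L_C)$. Set $H=\bigcup_C L_C$.
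3. While some splice $H'$ of $H$ has $\mathcal S(H')<\mathcal S(H)$, replace $H$ by $H'$. Return $H$.

A *local test* asks whether $P_B\in\mathcal M(J)$, where $J$ is a graph on a set $B$ of at most $s+1$ nodes.

**Theorem 4.** *Fix $s$. Let $G$ have width at most $s$, and let $P\in\mathcal M(G)$ be faithful to $G$. Alg. 2 accesses $P$ only through local tests, runs in time $n^{O(s^2)}$, and returns a graph $H$ with the following properties.*

1. *(Soundness) $H$ explains $P$ and is Markov equivalent to $G$.*
2. *(Minimality) No causal graph $G'$ that explains $P$, of any width, has $\mathcal M(G')\subsetneq\mathcal M(H)$ or $\mathcal N(G')\subsetneq\mathcal N(H)$.*

The constant factor in the running time depends on $s$, and the finite tables $a$ and $b$ are built into the algorithm. Inclusion on a given domain is decidable by quantifier elimination, and some domain size reveals all non-inclusions among graphs on at most $s$ nodes. We have no bound on that size. The theorem therefore gives an algorithm for each $s$, without a procedure that generates the tables from $s$.

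### 3.2 Recovery and sample size

Call $P\in\mathcal M(G)$ *$\mathcal K$-faithful* to $G$ if $\mathcal K(G)\subseteq\mathcal K(G')$ for every $G'$ that explains $P$.

**Corollary 1.** *Let $G$ have width at most $s$. If $P$ is $\mathcal K$-faithful to $G$, then Alg. 2 returns $H$ with $\mathcal K(H)=\mathcal K(G)$. On all sufficiently large domains, $\mathcal N$-faithfulness holds for almost every choice of the probability tables of $G$.*

Unlike $\mathcal N$-faithfulness, $\mathcal M$-faithfulness can fail on an open set, since an unconstrained distribution may happen to fit the instrumental graph. This is why Thm. 4 does not assume it. The theorem and its proof also apply unchanged to a finite collection of distributions from $G$, where a test succeeds if it succeeds for every member. Every $G$ has an $\mathcal M$-faithful collection: take one witness for each $G'$ with $\mathcal M(G)\not\subseteq\mathcal M(G')$.

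**Corollary 2.** *Assume the hypotheses of Thm. 4, with $|\Omega_v|\le q$ for all $v$. Let $\gamma>0$ be a lower bound on the nonzero $\ell_1$-distances from $P_B$ to $\mathcal M(J)$, over all local tests. Accept a test when the empirical margin is within $\gamma/2$ of $\mathcal M(J)$. With*

$$m\ge 8\gamma^{-2}\big(q^{s+1}\ln2+(s+1)\ln n+\ln(1/\delta)\big)$$

*independent samples, the conclusions of Thm. 4 hold with probability at least $1-\delta$. With threshold $m^{-1/4}$ instead, they hold almost surely for all large $m$. For fixed $s$ and $q$, each test takes polynomial time.*

## 4 Conclusions

For positive, faithful discrete distributions from graphs of bounded width, greedy search can use every constraint that a causal graph imposes and still finish in polynomial time. The moves that achieve this replace a few mechanisms and rearrange the remaining graph around them. Our results are theoretical, and the algorithm as stated has large constants. It remains open whether the exponent can be made independent of the width, and whether Thm. 2 extends to graphs that are not Markov equivalent.

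## References

[1] M. M. Ansanelli, E. Wolfe, and R. W. Spekkens. The observational partial order of causal structures with latent variables. arXiv:2502.07891, 2025.

[2] A. Bellot, J. Zhang, and E. Bareinboim. Scores for learning discrete causal graphs with unobserved confounders. Technical Report R-83, 2023.

[3] R. Bhattacharya, T. Nagarajan, D. Malinsky, and I. Shpitser. Differentiable causal discovery under unmeasured confounding. *AISTATS*, 2021.

[4] R. Carey, M. M. Ansanelli, E. Wolfe, and R. J. Evans. Distinguishability of causal structures under latent confounding and selection. arXiv:2509.20433, 2025.

[5] D. M. Chickering. Optimal structure identification with greedy search. *JMLR*, 3:507–554, 2002.

[6] T. Claassen and I. G. Bucur. Greedy equivalence search in the presence of latent confounders. *UAI*, 2022.

[7] T. Claassen, J. M. Mooij, and T. Heskes. Learning sparse causal models is not NP-hard. *UAI*, 2013.

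[8] H. Dai, I. Albrecht, P. Spirtes, and K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning. arXiv:2603.04780, 2026.

[9] R. J. Evans. Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics*, 43:625–648, 2016.

[10] R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 46, 2018.

[11] Z. Hu and R. J. Evans. Faster algorithms for Markov equivalence. *UAI*, 2020.

[12] Z. Hu and R. J. Evans. A fast score-based search algorithm for maximal ancestral graphs using entropy. arXiv:2402.04777, 2024.

[13] C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

[14] J. Pearl. On the testability of causal models with latent and instrumental variables. *UAI*, 1995.

[15] J. Pearl and T. Verma. A theory of inferred causation. *KR*, 1991.

[16] P. M. Pearle. Hidden-variable example based upon data rejection. *Physical Review D*, 2, 1970.

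[17] T. S. Richardson. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics*, 30, 2003.

[18] T. S. Richardson, R. J. Evans, J. M. Robins, and I. Shpitser. Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics*, 51, 2023.

[19] D. Rosset, N. Gisin, and E. Wolfe. Universal bound on the cardinality of local hidden variables in networks. *Quantum Information and Computation*, 18, 2018.

[20] M. C. Sachs, E. E. Gabriel, R. J. Evans, and A. Sjölander. Deriving complete constraints in hidden variable models. arXiv:2601.11242, 2026.

[21] R. D. Shachter. Evaluating influence diagrams. *Operations Research*, 34, 1986.

[22] I. Shpitser, T. S. Richardson, J. M. Robins, and R. J. Evans. Parameter and structure learning in nested Markov models. arXiv:1207.5058, 2012.

[23] J. Tian and J. Pearl. On the testable implications of causal models with hidden variables. *UAI*, 2002.

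[24] E. Wolfe, R. W. Spekkens, and T. Fritz. The inflation technique for causal inference with latent variables. *Journal of Causal Inference*, 7, 2019.

[25] Jiji Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 172, 2008.

[26] Junzhe Zhang, J. Tian, and E. Bareinboim. Partial counterfactual identification from observational and experimental data. *ICML*, 2022.

# Appendix

## A Background

We use the following known facts. The versions for a fragment $L$ follow by applying them to $L^\circ$.

**(F1) Finite exogenous domains [19, 26].** On a given $\Omega$, exogenous domains of a fixed finite size realize every kernel of a fragment. The set of its kernels, positive or not, is thus the polynomial image of a compact set of probability tables. Adding private noise shows that the positive kernels are dense in it.

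**(F2) Factorization and projection [9, 23].** The distribution of an SCM is the product of the kernels of its c-components, and each kernel depends only on its family. Over all finite domains, the margins on $B$ of the distributions of $G$ are exactly the distributions of $G^B$. The separations of $G^B$ are those of $G$ among the nodes of $B$.

**(F3) Separation [13, 17].** Let $A$ be the smallest ancestral set containing $v$, $w$ and $S$. Form an undirected graph on $A$ by making each family of $G[A]$ complete. Then $S$ separates $v$ from $w$ in $G$ exactly when it does so in this undirected graph. Two sets are separated exactly when all their pairs are. An independence holds throughout $\mathcal M(G)$ exactly when the corresponding separation holds.

**(F4) Ordered Markov property [17].** Let $\prec$ be topological for $H$. If $T(v)-v\subseteq S\subseteq pre(v)$, then $S$ separates $v$ from $pre(v)\setminus S$. A positive $P$ is Markov to $H$ exactly when, for every topological order and every $v$, the conditional $P(x_v\mid x_{pre(v)})$ depends only on $x_{T(v)}$.

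**(F5) Equality constraints [10].** $\mathcal N(L)$ is the positive part of the nested Markov model of $L$. That model is defined by requiring certain kernels not to depend on certain arguments. These kernels are derived from the given one by repeatedly taking margins and products of conditionals, by a recipe that does not depend on the domain.

**(F6) Projecting out one node.** This is immediate from the definition of projection. When $h$ is projected out, each c-component whose family omits $h$ is unchanged. Every other family of the projection lies in the union of the families that contained $h$.

## B Proofs

### B.1 Four lemmas

The first lemma is closely related to the parameterizing sets of [10, 11].

**Lemma 1.** *If $G$ has every separation of $H$, then every family of $G$ lies in a family of $H$. Hence Markov equivalent graphs have the same maximal families and the same width.*

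*Proof.* Let $F=Pa_G(C)$ for a c-component $C$. Make the nodes outside $C$ independent fair bits. Choose a spanning tree of $C$ in which neighbours share an exogenous parent, and put an independent fair bit on each tree edge. Assign each node of $F\setminus C$ to one of its children in $C$. Each $v\in C$ outputs the sum modulo 2 of its tree bits and its assigned parents. One node of $C$ also adds a private Bernoulli$(1/3)$ bit. This gives

$$P(x)=2^{-n}\Big(1+\tfrac13(-1)^{\sum_{v\in F}x_v}\Big)\in\mathcal M(G).$$

The Fourier coefficient of $\log P$ at $F$ is nonzero. Since $P$ is Markov to $H$, (F4) writes $\log P$ as a sum of functions of the sets $T(v)$ of $H$. So $F\subseteq T(v)$ for some $v$, and $T(v)$ lies in a family of $H$. ∎

**Lemma 2.** *Fix an order $\prec$ and a partition $W_1,\dots,W_k$ of $V$.*

*(a) The map $P\mapsto(Q_{W_i}(P))_i$ is a bijection from positive distributions to tuples of positive adapted kernels. Its inverse is multiplication.*

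*(b) A fragment is adapted exactly when no input has a directed path to an earlier node. If no kernel of a fragment depends on a given input, that input has no children.*

*(c) If each $L_i$ is an adapted fragment on $W_i$, then $H=\bigcup_iL_i$ is acyclic, and the bijection in (a) maps $\mathcal K(H)$ onto $\prod_i\mathcal K(L_i)$ on each domain.*

*Proof.* (a) Summing out variables from last to first shows that $Q_W(P)$ is adapted. Conversely, a positive adapted kernel on $W$ is the telescoping product of the ratios of its consecutive margins. The ratio at $v\in W$ is a conditional distribution of $x_v$ given $x_{pre(v)}$. The product of the $k$ kernels is the distribution with these conditionals.

(b) If there is no such path, the nodes of $W$ in an initial segment $B$ are functions of exogenous variables and of inputs in $B$. If an input has a directed path to $w$, noisy copying along the path makes the margin of $w$ depend on that input.

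(c) A directed cycle cannot stay in one $W_i$. Split it into maximal runs inside single parts. The last node of each run is an input for the fragment of the next run, so by (b) it precedes the last node of that run. This is impossible around a cycle.

The claim for $\mathcal M$ follows from (F2) and (a). For $\mathcal N$, adaptedness is a system of linear identities, so the kernels in $\mathcal N(L_i)$ are adapted. The bijection and its inverse are rational with nonvanishing denominators, so they preserve relative Zariski closures. Finally, the Zariski closure of a product is the product of the closures. ∎

Part (c) applies in particular when $\prec$ is topological for $H$, each $W_i$ is a union of c-components, and $L_i=H|_{W_i}$.

**Lemma 3.** *The sets $\mathcal M(L)$ and $\mathcal N(L)$ are closed under limits. So are adaptedness and the Markov property. A limit of limits is a limit.*

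*Proof.* Let $Q$ on $\Omega$ be a limit of $Q_k$. For each input value in $\Omega$, the mass of $Q_k$ outside $\Omega$ tends to zero. Hence all margins and conditionals of $Q_k$ converge on $\Omega$ to those of $Q$. This handles adaptedness and the Markov property. Applied repeatedly to the derived kernels of (F5), it handles $\mathcal N(L)$.

For $\mathcal M(L)$, take an SCM for $Q_k$ and replace each output outside $\Omega_v$ by a fixed value of $\Omega_v$. The resulting kernels on $\Omega$ converge to $Q$, and (F1) applies. The last claim follows by taking a diagonal sequence. ∎

**Lemma 4.** *Let $\prec$ be topological for $H$. For each c-component $C$, let $P^C$ be a positive distribution on $\Omega$ that is Markov to $H$. Then $\prod_CQ_C(P^C)$ is Markov to $H$.*

*Proof.* We first show that $Q_C(P^C)$ is the same for all topological orders. Any two are connected by swaps of consecutive nodes $v,w$ that keep the order topological. If $v$ and $w$ are in one c-component, the product of their two conditionals is unchanged. Otherwise, let $B$ be the set of nodes before them. Both are childless in $H[B+v+w]$, so no family of that graph contains both. By (F3), $B$ separates them, and neither conditional changes.

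Now take any topological order. By Lem. 2(a), the conditional of $v\in C$ under the product equals its conditional under $P^C$. Apply (F4). ∎

### B.2 Proof of Theorem 1

In a given round, write $L$ and $L^+$ for the fragments before and after it. By the definition of $D$, each marked family $F_C$ lies in $S\cup D$. Merging duplicate exogenous variables does not affect kernels, so we ignore it.

**Step 1: the algorithm succeeds.** In every round, $A$ contains no input and $L[A]=G^A$. This is clear in the first round. After a round, $A\setminus D$ is ancestral in $L^+$, contains no input, and induces $G^{A\setminus D}$. It contains $S$, and hence contains the set $S+t$ of the next round. The claim follows by induction.

Let $d\in D-t$. The smallest ancestral set of $G^A$ containing $d$, $t$ and $S$ is $A$. By (F3) and the definition of $D$, the set $S$ does not separate $d$ from $t$ in $G^A$. The same then holds in $G$ and in $H$. Since $T(t)-t\subseteq S\subseteq pre(t)$, (F4) gives $t\prec d$.

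Consequently, whenever $B\neq S+t$ in step 2 of Alg. 1, the last node of $B$ under $\prec$ belongs to $D-t$. It is childless in $H^B$, so it lies in exactly one family of $H^B$. By Lem. 1 it lies in exactly one maximal family of $G^B=L[A]^B$. A valid choice therefore exists, whatever choices were made before.

The fragment $L^+$ is acyclic. A topological order lists $A\setminus D$, then $t$, then $D-t$ in reverse order of removal, and then $V\setminus A$. There are at most $n$ rounds and each creates $O(n)$ exogenous variables, so the running time is polynomial.

We also need the following property:

$$\text{for each } d\in D-t,\quad \pi(d)+d\subseteq F_C\ \text{ for some marked } C. \tag{1}$$

By (F6), after $A\setminus(S\cup D)$ is projected out, the families meeting $D$ are still the marked ones. By (F6) again, removing $d$ from $B$ creates only families inside $\pi(d)$. So at every stage, each family meeting $D$ lies in a marked family. This proves (1).

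For $Q\in\mathcal M(L)$, the margin on $A$ is a distribution that does not depend on the inputs. Put $\varphi(Q)=Q/Q(x_t\mid x_S)$.

**Step 2: $\varphi(\mathcal M(L))\subseteq\mathcal M(L^+)$.** Realize $Q$ with finite exogenous domains. For a c-component $C$ of $L[A]$, let $u_C$ denote the values of its exogenous parents. Let $f_C(x,u_C)$ be the probability of $u_C$ times the indicator that the mechanisms of $C$ agree with $x$. Let $g(x,u)$ be the probability that the non-input nodes outside $A$ agree with $x$, given $x_A$, the inputs and $u=(u_C)_C$. Then

$$Q(x)=\sum_u g(x,u)\prod_Cf_C(x,u_C).$$

For marked $C$, write $f_C=q_C(x_{F_C})\,r_C(u_C\mid x_{F_C})$, where $q_C=\sum_{u_C}f_C>0$. Define

$$\Lambda(x_S)=\sum_{x_D}\prod_{C\text{ marked}}q_C,\qquad \Gamma(x)=\sum_ug\prod_{C\text{ marked}}r_C\prod_{C\text{ unmarked}}f_C .$$

Unmarked families avoid $D$, so $\prod_{C\text{ marked}}q_C=\Lambda(x_S)\,Q(x_D\mid x_S)$.

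When $d$ is removed from $B$, all families containing $d$ lie in $\pi(d)+d$. By (F2), $Q(x_d\mid x_{B-d})$ is therefore a conditional distribution $p_d(x_d\mid x_{\pi(d)})$. Hence

$$\varphi(Q)(x)=\Lambda(x_S)\,\Gamma(x)\prod_{d\in D-t}p_d(x_d\mid x_{\pi(d)}). \tag{2}$$

This is a kernel of $L^+$, for the following reasons.

- The factor $\Lambda$ comes from running the marked mechanisms with $D$ hidden, which the projection allows.
- Each $d\in D-t$ can realize $p_d$ from its new parents.
- To realize $\Gamma$, let the new exogenous parent of $O_C$ hold an independent draw from $r_C(\cdot\mid z)$ for every $z\in\Omega_{F_C}$. The nodes of $O_C$ observe $x_{F_C}$ and use the corresponding draw in place of $u_C$.

**Step 3: every $Q^+\in\mathcal M(L^+)$ is a limit of kernels in $\varphi(\mathcal M(L))$.** Realize $Q^+$ on $\Omega$ with finite exogenous domains, and let $\mu_C$ be the value of the new exogenous parent of $O_C$. By (F2), $Q^+$ has the form of the right side of (2), with positive factors. Here $\Lambda$ is the kernel of the nodes outside $D$ in marked c-components. The factor $\Gamma$ is the kernel of the unmarked c-components and of the non-input nodes outside $A$. By (1), there are positive functions $\psi_C$ with

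$$\prod_{d\in D-t}p_d=\prod_{C\text{ marked}}\psi_C(x_{F_C}).$$

We construct an SCM for $L$ on larger domains. Each node of a marked c-component gets a new value $\bot$. Each node of $D$ also gets a finite set of *shadow values*, disjoint from its other values.

Each exogenous parent of a marked $C$ holds the value it has in the SCM for $Q^+$, or a constant if it has no counterpart there. In addition, independently and with probability $\varepsilon$, it carries a *message* $(z,\mu)$, where $z\in\Omega_{F_C}$ and $\mu$ is a value of $\mu_C$. For one chosen exogenous parent of $C$, the law of the message is proportional to $\psi_C(z)\Pr(\mu_C=\mu)$. For the others it is uniform.

A node $v$ of a marked c-component acts in one of three ways.

- *Quiet.* Suppose none of its exogenous parents carries a message, its parents in $D$ hold shadow values, and no parent equals $\bot$. If $v\in D$, it outputs the tuple of its arguments as a shadow value. Otherwise it evaluates its mechanism for $Q^+$, reading arguments from the shadow values where needed.
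- *Active.* Suppose all its exogenous parents carry the same message $(z,\mu)$, and each parent $w$ equals $z_w$. Then $v$ outputs $z_v$.
- In all other cases, $v$ outputs $\bot$.

All remaining nodes use their mechanisms for $Q^+$. A node of $O_C$ reads $\mu_C$ from the message of an exogenous parent that it shares with $C$. Missing messages and parent values outside $\Omega$ are replaced by defaults. Let $Q_\varepsilon$ be the resulting kernel.

When there are no messages, all nodes of marked c-components are quiet, and $A\setminus D$ is generated as under $Q^+$. Hence

$$Q_\varepsilon(x_S)\to Q^+(x_S)\qquad(\varepsilon\to0). \tag{3}$$

The right side does not depend on the input $x_t$, because $A\setminus D$ is ancestral in $L^+$.

Now consider the event that all nodes of $S+t$ take values in $\Omega$. On this event no node equals $\bot$. Indeed, each $d\in D-t$ has a directed path to $S+t$. Up to its first arrival there, the path stays in $D$. So all its nodes are in marked c-components, and $\bot$ would propagate along it.

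Every node has an exogenous parent, and a c-component is connected through shared ones. On this event, each marked $C$ is therefore either entirely quiet or entirely active with one common message. In the first case, all nodes of $F_C\cap D$ hold shadow values. In the second, they all hold values in $\Omega$. The sets $F_C\cap D$ are nonempty and connect $D$, and $t$ holds a value in $\Omega_t$. Thus every marked $C$ is active, and the whole outcome lies in $\Omega$.

An outcome $x\in\Omega$ thus requires that, for each marked $C$, all its exogenous parents carry one message $(x_{F_C},\mu)$. This condition also suffices for the mechanisms of $C$ to agree with $x$. For given $\mu$, its probability is a constant times $\psi_C(x_{F_C})\Pr(\mu_C=\mu)$. Summing over these values and the remaining exogenous variables gives

$$Q_\varepsilon(x)=c_\varepsilon\,\Gamma(x)\prod_{d\in D-t}p_d(x_d\mid x_{\pi(d)})\qquad(x\in\Omega), \tag{4}$$

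where $c_\varepsilon>0$ does not depend on $x$.

Compare (4) with (2). Given values in $\Omega$ for $S$, $t$ and the inputs, the remaining nodes have the same conditional law under $Q_\varepsilon$ as under $Q^+$. Therefore

$$\varphi(Q_\varepsilon)(x)=\frac{Q_\varepsilon(x_S)}{Q^+(x_S)}\,Q^+(x)\qquad(x\in\Omega).$$

By (3), this tends to $Q^+(x)$. The kernel $Q_\varepsilon$ need not be positive on its larger domain. However, $Q_\varepsilon(x_S,x_t)>0$ on $\Omega$, so the values $\varphi(\cdot)(x)$ for $x\in\Omega$ are continuous at $Q_\varepsilon$. By (F1), we may replace $Q_\varepsilon$ by a sufficiently close member of $\mathcal M(L)$.

**Step 4: combining the rounds.** From here on, $L$ denotes the output. Each map $\varphi$ preserves the margin on $S$, and later rounds use only that margin. Starting from $P\in\mathcal M(G)$, the round for $t$ therefore divides by $P(x_t\mid x_S)$. By (F4), this equals $P(x_t\mid x_{pre(t)})$. The maps thus compose to $Q_W$.

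Step 2 gives statement 1 for $\mathcal M$. Since $Q_W$ is rational with denominators that do not vanish on positive distributions, statement 1 follows for $\mathcal N$.

Each $\varphi$ commutes with limits, and a limit of limits is a limit. So Step 3 gives statement 2, which also shows that $L$ is adapted.

Under the hypothesis of statement 3, statement 2 and Lem. 3 give $\mathcal M(L)\subseteq\mathcal K(L')$. This implies $\mathcal K(L)\subseteq\mathcal K(L')$. ∎

### B.3 Proofs of Theorems 2 and 3

*Proof of Thm. 2.* All steps have the same form. Suppose $\mathcal K(G)\subseteq\mathcal K(H_j)\subseteq\mathcal K(H)$, so that $H_j$ is Markov equivalent to $G$. Choose a topological order $\prec$ of $H_j$ and a union $W$ of its c-components. Put

$$L=\mathrm{Cut}(G,V\setminus W,V,\prec),\qquad H_{j+1}=L\cup H_j|_{V\setminus W}. \tag{5}$$

By Lem. 2(c), $Q_W$ maps $\mathcal K(G)$ into $\mathcal K(H_j|_W)$, and likewise for $V\setminus W$. Thm. 1 then gives

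$$Q_W(\mathcal K(G))\subseteq\mathcal K(L)\subseteq\mathcal K(H_j|_W).$$

By Lem. 2(c), $H_{j+1}$ is a causal graph with $\mathcal K(G)\subseteq\mathcal K(H_{j+1})\subseteq\mathcal K(H_j)$. Kernels in $\mathcal K(H_j|_W)$ depend only on the values on $Pa_{H_j}(W)$. By Lem. 2(b), the parents in $L$ lie in that set.

It remains to choose $\prec$ and $W$ so that the sequence reaches $G$. Let $v_1,\dots,v_n$ be a topological order of $G$, and put $V_i=\{v_1,\dots,v_i\}$.

**Stage 1: matching the order.** As in [5], we treat the nodes of $G$ from last to first. Suppose $V_i,\dots,V_n$ are ancestral in $H_j$. We make $V_{i-1}$ ancestral as well, in one step.

Choose a topological order $\prec$ of $H_j$ that ends with $v_{i+1},\dots,v_n$. Let $F_0$ be the only family of $G[V_i]$ containing $v_i$. Let $W$ be the union of the c-components of $H_j$ that meet $F_0$; there are at most $s$ of them.

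The graphs $G[V_i]$ and $H_j[V_i]$ are Markov equivalent. By Lem. 1, every family of $H_j[V_i]$ containing $v_i$ lies in $F_0\subseteq W$. This has two consequences. First, $H_j|_{V\setminus W}$ has no edge from $v_i$ into $V_{i-1}$. Second,

$$v_i\notin T(t)\qquad\text{for all } t\in V_i\setminus W. \tag{6}$$

It now suffices to show that every round of the cut in (5) keeps $V_{i-1},\dots,V_n$ ancestral. They are ancestral at the start, when $L=G$.

Suppose $t=v_k$ with $k>i$. Then $S=V_{k-1}$, $A=V_k$ and $D=\{t\}$, and $t$ has no child in $A$. The only new edges between nodes go from $V_k$ to its complement. These keep all the sets ancestral.

Suppose instead that $t\in V_i\setminus W$. Then $A\subseteq V_i$. By construction and (1), every new edge between nodes starts in a marked family, which lies in $V_i$. So we need only show that no marked family contains $v_i$.

The node $v_i$ differs from $t$ and has no child in $V_i$. Hence it lies in $A$ only if it lies in $S=pre(t)$. If it also lay in a marked family, the undirected graph of (F3) for $G^A$ would have a path from $t$ to $v_i$ through $D$. Then $S-v_i$ would not separate $t$ from $v_i$ in $G$, nor in $H_j$. This contradicts (6) and (F4).

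After at most $n$ steps, $v_1,\dots,v_n$ is a topological order of $H_j$.

**Stage 2: matching the c-components.** Use this order from now on. For each c-component $C$ of $G$ in turn, apply (5) with $W$ the union of the c-components of $H_j$ that meet $C$. There are at most $s$ of them.

Every round of the cut has $A=pre(t)+t$ and $D=\{t\}$, and keeps the order topological. It changes only edges into the current c-component of $t$, and that c-component is disjoint from $C$. Hence $C$ is a c-component of $H_{j+1}$, and $H_{j+1}|_C=G|_C$.

Later choices of $W$ are disjoint from $C$. After at most $n$ further steps, the graph is $G$. ∎

*Proof of Thm. 3.* In the chain above, take the first step with $\mathcal K(H_{j+1})\ne\mathcal K(H_j)$. Then $\mathcal K(H_j)=\mathcal K(H)$. Let $\prec$, $W$ and $L$ be as in (5), and put $F=Pa_{H_j}(W)$. This set has at most $s^2$ nodes and contains $T(t)$ for every $t\in W$.

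Apply Thm. 1 with $H$ in the role of $G$ and $H_j$ in the role of $H$. It shows that $R=\mathrm{Cut}(H,W,F,\prec)$ exists and is adapted. By Lem. 2(c),

$$Q_{V\setminus W}(\mathcal K(H))=Q_{V\setminus W}(\mathcal K(H_j))=\mathcal K(H_j|_{V\setminus W}).$$

Statements 1 and 3 of Thm. 1 now give $\mathcal K(R)=\mathcal K(H_j|_{V\setminus W})$.

By Lem. 2(c), $H'=L\cup R$ is acyclic and $\mathcal K(H')=\mathcal K(H_{j+1})$. This model contains $\mathcal K(G)$ and is strictly contained in $\mathcal K(H)$. In particular, $H'$ is Markov equivalent to $H$, so it is a splice.

Finally, let $P\in\mathcal M(G)\cap\mathcal M(H)$. Statement 1 of Thm. 1 gives $Q_W(P)\in\mathcal M(L)$ and $Q_{V\setminus W}(P)\in\mathcal M(R)$. So $P\in\mathcal M(H')$. ∎

### B.4 Proofs for Section 3

*Proof of Prop. 1.* Marginalization maps $\mathcal M(H)$ into $\mathcal M(H^F)$. It is linear, so it also maps $\mathcal N(H)$ into $\mathcal N(H^F)$.

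Conversely, suppose $P$ is Markov to $H$ and $P_F\in\mathcal K(H^F)$ for all $F$. Fix a topological order. Given a c-component $C$, choose a maximal family $F\supseteq Pa(C)$. Then $C$ is a c-component of $H^F$ with the same incoming edges, and the order restricts to a topological order of $H^F$. By (F4), $Q_C(P)=Q_C(P_F)$. Lem. 2(c) for $H^F$ gives $Q_C(P)\in\mathcal K(H|_C)$. The same lemma for $H$ gives $P\in\mathcal K(H)$.

This proves statement 1, and with it the "if" part of statement 2. Now suppose $\mathcal K(G)\subseteq\mathcal K(H)$. The margins on $F$ of $\mathcal M(G)$ lie in $\mathcal K(H^F)$, and they are dense in $\mathcal M(G^F)$ by (F1) and (F2). Lem. 3 gives $\mathcal M(G^F)\subseteq\mathcal K(H^F)$, and hence $\mathcal K(G^F)\subseteq\mathcal K(H^F)$. ∎

*Proof of Thm. 4.* We first show that the graphical checks take polynomial time. Suppose $H$ has width at most $s$, and $J$ has all its pairwise separations with separating sets of size less than $s$. By (F3) and (F4), $J$ then has every separation of $H$. This decides admissibility. It also decides Markov equivalence: check the width, using Lem. 1, and then check both directions.

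**Step 1 of Alg. 2.** Let $A$ be the smallest ancestral set of $G$ containing two nodes $v$ and $w$. One of them, say $w$, is childless in $G[A]$. Let $F$ be the family of its c-component there. If $v\in F$, then by (F3) no set separates $v$ from $w$. Otherwise $F-w$ does.

By faithfulness, testing all conditioning sets of size less than $s$ therefore finds the adjacencies of the MAG of $G$, and a separating set for every nonadjacent pair. Each such test is a local test against a DAG with one missing edge. From this information, the arrowhead rules of FCI and the completion in [25] produce, in polynomial time, a MAG $H_0$ that is Markov equivalent to $G$. Its width is at most $s$ by Lem. 1.

**Step 2 can be carried out.** For a c-component $C$ of $H_0$, consider $L=\mathrm{Cut}(G,V\setminus C,V,\prec)$. By Thm. 1, it is adapted and $Q_C(P)\in\mathcal M(L)$. We show that it is admissible.

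Each $Q\in\mathcal M(L)$ is a limit of kernels $Q_C(P_k)$, where each $P_k$ is Markov to $H_0$. These depend only on the values on $Pa_{H_0}(C)$, so the parents in $L$ lie in that set. Let $\rho$ be a positive product distribution on the inputs, and write it as a limit of positive product distributions $\rho_k$ on the domains of the $P_k$. Product distributions are Markov to every graph, so $Q_C(P_k)\rho_k$ is Markov to $H_0$ by Lem. 4. So is its limit $Q\rho$. Thus all of $\mathcal M(L^\circ)$ is Markov to $H_0$, and (F3) shows that $L$ is admissible.

The number of fragments to enumerate for each $C$ depends only on $s$. The condition $Q_C(P)\in\mathcal M(L_C)$ is a local test on $F=Pa_{H_0}(C)$. To see this, extend $L_C$ to a graph $J$ on $F$ by giving each node of $F\setminus C$ all earlier nodes of $F$ as parents. By Lem. 2 and (F4), the condition is equivalent to $P_F\in\mathcal M(J)$.

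**Step 2 gives an explanation in the right class.** Whichever admissible fragments are chosen, Lem. 2(c) shows that $H=\bigcup_CL_C$ is acyclic and explains $P$. Every member of $\mathcal M(H)$ has the form $\prod_CQ_C(P^C)$ with $P^C\in\mathcal M(L_C^\circ)$: obtain $P^C$ by multiplying its kernel on $C$ by uniform inputs. By Lem. 4, it is Markov to $H_0$. So $H$ has every separation of $G$. It has no others, because it explains the faithful distribution $P$.

**Step 3 ends at a minimal explanation.** Splices stay in the Markov equivalence class. The first coordinate of $\mathcal S$ starts at zero and so remains zero. By Prop. 1, every graph visited explains $P$. The other two coordinates are nonnegative integers of size $O(n)$, so there are $O(n^2)$ moves. Each move examines $O(n^{s^2})$ candidates, in time $n^{O(s)}$ each.

Let $H$ be the output. Suppose $G'$ explains $P$ and $\mathcal K(G')\subsetneq\mathcal K(H)$. Then $G'$ has every separation of $H$, and by faithfulness it has no others. So it is Markov equivalent to $H$ and has width at most $s$. By Thm. 3, some splice $H'$ explains $P$ and has $\mathcal K(H')\subsetneq\mathcal K(H)$.

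By Prop. 1, $\mathcal K(H'^F)\subseteq\mathcal K(H^F)$ for every maximal family $F$, strictly for at least one. If $\mathcal K=\mathcal N$, the second coordinate of the score decreases. If $\mathcal K=\mathcal M$, the second does not increase and the third decreases. Either case contradicts termination. ∎

*Proof of Cor. 1.* If $P$ satisfies a pairwise conditional independence, it is explained by a DAG that encodes just that independence. Then $\mathcal K$-faithfulness forces the corresponding separation in $G$. So $P$ is faithful and Thm. 4 applies. Now $\mathcal K(G)\subseteq\mathcal K(H)$ by hypothesis, and minimality gives equality.

For the second claim, let $\mathcal N(G)\not\subseteq\mathcal N(G')$, and choose $P_0\in\mathcal M(G)\setminus\mathcal N(G')$. On any domain $\Omega$ containing that of $P_0$, adding noise shows that $P_0$ is a limit of members of $\mathcal M(G)$. By Lem. 3, one of them lies outside $\mathcal N(G')$. So some identity of $\mathcal M(G')$ on $\Omega$ is a nonzero polynomial in the probability tables of $G$ from (F1). Its zero set has measure zero, as does the set of tables with a zero entry. There are finitely many $G'$. ∎

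*Proof of Cor. 2.* Let $\hat P_B$ be the empirical margin. Hoeffding's inequality and a union bound over events give

$$\Pr\big(\|\hat P_B-P_B\|_1\ge\eta\big)\le2^{q^{s+1}}e^{-m\eta^2/2}.$$

There are at most $n^{s+1}$ sets $B$. By (F1), the positive distribution $P_B$ has distance zero from $\mathcal M(J)$ exactly when it belongs to it. Taking $\eta=\gamma/2$ shows that all local tests are answered correctly with probability at least $1-\delta$. Taking $\eta=m^{-1/4}$ and applying the Borel–Cantelli lemma gives the almost sure claim.

By (F1) and quantifier elimination, each test is a semialgebraic condition on $\hat P_B$ and the threshold. For fixed $s$ and $q$ there are finitely many such conditions, and each can be evaluated in polynomial time. ∎
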